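# A SHARP VISCOSITY THRESHOLD FOR SPARSE-GRID COLLOCATION IN THE OPTIMAL CONTROL OF BURGERS' EQUATION WITH UNCERTAIN COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady Burgers control problem on which Kouri tested multilevel stochastic collocation. All data are kept, except that the viscosity $10^{y_1-2}$ becomes $\varepsilon10^{y_1}$. The expectation is discretized by the isotropic Clenshaw–Curtis sparse grid of level $k$, and space is not discretized. For each fixed $\gamma>0$ and all sufficiently small $\varepsilon$, the discretization fails at every level with $16\le2^k\le\varepsilon^{-5/3+\gamma}$. Its optimal value is negative, and the true cost of each global minimizer is more than one hundred times that of applying no control. The exponent $5/3$ is sharp: global minimizers are asymptotically optimal when $2^k\gg\varepsilon^{-5/3}\log^2(1/\varepsilon)$. Convergent rules with nonnegative weights need no relation between their size and the viscosity.

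**Key words.** PDE optimization, uncertainty quantification, sparse grids, negative weights, Burgers' equation

**AMS subject classifications.** 49M25, 65D32, 34E15, 90C15

## 1. Introduction.

Sparse-grid collocation replaces the expectation in an objective function $\widehat J$ by a quadrature rule with $Q_k$ points. This produces a hierarchy of problems

$$\min_{z\in\mathcal Z}\widehat J_k(z),\qquad k=1,2,\dots.$$

Kouri [8] solves the finest of these by MG/OPT. For uniformly convex linear-quadratic problems, the discretization is supported by a bound $\|z_k-z_*\|\le CQ_k^{-\nu}$ on the error in the optimal control [8, Sec. 3.3]. The same work warns that negative weights can destroy convexity, and it applies the method to a nonlinear Burgers problem from [9]. We determine the power of the viscosity at which the global minimizers of that hierarchy become reliable.

The earlier results closest to this question are positive ones. Chen, Mehrotra, and Papp [2] prove convergence of sparse-grid optimal values for regular integrands. Zhou and Hegland [14] show that sufficiently fine sparse grids retain convexity. Nobile and Vanzan [11] avoid negative weights by combining solutions of tensor-grid problems. Milz [10] proves consistency of Monte Carlo approximations for a class of nonlinear problems that includes a steady Burgers equation. We know of no earlier lower bound, in terms of the viscosity, on the sparse-grid level needed for optimization.

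Let $\varepsilon$ be the viscosity scale and fix $\gamma>0$. Theorem 5.6 states that, for small $\varepsilon$ and $16\le2^k\le\varepsilon^{-5/3+\gamma}$, all global minimizers $z_k$ of $\widehat J_k$ and $z_*$ of $\widehat J$ satisfy

$$\widehat J_k(z_k)<-\tfrac1{20},\qquad \widehat J(z_k)\ge10^{-3}>100\,\widehat J(0),\qquad \|z_k-z_*\|\ge\tfrac14 .$$

An extension of the bound $CQ_k^{-\nu}$ to these minimizers therefore requires $C\ge\varepsilon^{-5\nu/3+o(1)}$. Theorem 6.4 shows that the failure ends once $2^k\gg\varepsilon^{-5/3}\log^2(1/\varepsilon)$. Since $Q_k\asymp2^kk^3$, the critical number of collocation points is $\varepsilon^{-5/3+o(1)}$.

The construction starts from a known phenomenon: tiny perturbations can move a viscous shock across the domain [13]. Its counterpart under the Cole–Hopf transformation is the instability of double-well ground states [6, 12]. The new step is to make a single control move the shock back and forth between consecutive viscosity nodes, so that large tracking errors are collected with negative total weight. The exponent arises as $2/3+1$. A bounded control can make the ground state pass through nearly $\varepsilon^{-2/3}$ small wells as the viscosity varies. A further perturbation produces nearly $\varepsilon^{-1}$ switches for each well.

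Sections 2 and 3 describe the problem and its discretization. Section 4 treats the vanishing viscosity limit and rules with nonnegative weights. Section 5 contains the construction, Section 6 the matching error estimate, and Section 7 conclusions.

Throughout, $\|\cdot\|$ is the $L^2(0,1)$ norm, $\operatorname{Var}$ is total variation, and $L=\log(1/\varepsilon)$. Positive constants $c,C$ are independent of $\varepsilon$, $k$, and the random parameters. Unless called absolute, they may depend on a bound for $\|z\|$ and on fixed auxiliary parameters.

## 2. Problem Formulation.

Let $\mathcal Z=L^2(0,1)$ and $0<\varepsilon\le10^{-2}$, and let $E$ be the expectation for the uniform distribution on $\Gamma=[-1,1]^4$. The state $u=u(z;y)$ solves

$$-\varepsilon10^{y_1}u''+uu'=\frac{y_2}{100}+z,\qquad u(0)=d_0=1+\frac{y_3}{1000},\qquad u(1)=d_1=\frac{y_4}{1000}. \tag{2.1}$$

The objective function is

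$$\widehat J(z)=E[F(z;\cdot)]+\frac\alpha2\|z\|^2,\qquad F(z;y)=\frac12\|u(z;y)-1\|^2,\qquad\alpha=10^{-3}.$$

The choice $\varepsilon=10^{-2}$ gives the example in [8, Sec. 7.2].

Set $t=10^{y_1}$ and $h=2\varepsilon t$, and let $V$ be a primitive of $2(y_2/100+z)$. Integrating (2.1) gives, for a constant $\Lambda$,

$$hu'=u^2-W,\qquad W=V-\Lambda. \tag{2.2}$$

The Cole–Hopf transform $\phi(x)=\exp(-h^{-1}\int_0^xu)$ then solves

$$-h^2\phi''+V\phi=\Lambda\phi,\qquad h\phi'(i)+d_i\phi(i)=0\quad(i=0,1).$$

Since $\phi>0$, the number $\Lambda$ is the lowest eigenvalue of the form

$$\mathfrak a(\psi,\chi)=\int_0^1(h^2\psi'\chi'+V\psi\chi)\,dx-hd_0\psi(0)\chi(0)+hd_1\psi(1)\chi(1).$$

Conversely, this eigenvalue is simple and its eigenfunction yields a solution of (2.1). Hence the state exists, is unique, and depends analytically on $y$ and on $V\in C[0,1]$.

**LEMMA 2.1.** *With an absolute constant $C$, the quantities $\|u\|_\infty^2$, $\|W\|_\infty$, $F$, and the variation of $F$ in each of $y_2,y_3,y_4$ are at most $C(1+\|z\|)$. For bounded $z$,*

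$$\big\|\,|u|-\sqrt{W_+}\,\big\|=O(\varepsilon^{1/4}),\qquad W_+=\max\{W,0\}. \tag{2.3}$$

*Proof.* The trace inequality and a constant test function give $\min V-C\le\Lambda\le\max V$. This bounds $W$. It also bounds $u$, because $u^2=W$ at interior extrema.

The derivative $v$ of $u$ with respect to $y_2$, $y_3$, or $y_4$ satisfies $-\frac h2v''+(uv)'\ge0$ and has nonnegative boundary values. Suppose $v<0$ on a maximal interval. The nondecreasing function $-\frac h2v'+uv$ is nonnegative at the left end and nonpositive at the right end. It therefore vanishes on the interval, which forces $v=0$ there. Thus $u$ is monotone in these parameters, and the variations of $F$ are at most $2\|u\|_\infty(1+\|u\|_\infty)$, with the norm maximized over $y$.

Finally, (2.2) gives

$$\|u^2-W\|^2=h\big[u^3/3-uW\big]_0^1+h\int_0^1uV'\,dx=O(\varepsilon),$$

and $\big||u|-\sqrt{W_+}\big|^2\le|u^2-W|$. ∎

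## 3. Sparse-Grid Collocation.

Let $U_\infty$ denote averaging over $[-1,1]$, and let $U_1$ be evaluation at $0$. For $i\ge2$, let $U_i$ be the normalized Clenshaw–Curtis rule with nodes $\cos(\pi l/p)$, $0\le l\le p=2^{i-1}$.

These nested rules have positive weights [5], and $U_i$ is exact for degree $2^{i-1}$. The weight at $-1$ is $\omega_1=0$ or $\omega_i=1/(2p^2-2)$. Comparing the explicit weights with the Fourier series of $|\sin\theta|$ shows that the weight at $\cos\theta$ is $\frac{\pi}{2p}\sin\theta+O(p^{-2})$. The distribution functions of $U_i$ and $U_\infty$ thus differ by $O(2^{-i})$, and Koksma's inequality gives

$$|U_ig-U_\infty g|\le C2^{-i}\operatorname{Var}g. \tag{3.1}$$

Put $U_i=0$ for $i\le0$ and $\Delta_i=U_i-U_{i-1}$. For $\mathbf i=(i_2,i_3,i_4)\in\mathbb N_+^3$, write $|\mathbf i|=i_2+i_3+i_4$, and let $\Delta_{\mathbf i}=\Delta_{i_2}\otimes\Delta_{i_3}\otimes\Delta_{i_4}$ act on $(y_2,y_3,y_4)$. The isotropic Smolyak rule of [8] and the discretized objective are

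$$E_k=\sum_{\mathbf i}U_{k+3-|\mathbf i|}\otimes\Delta_{\mathbf i},\qquad\widehat J_k(z)=E_k[F(z;\cdot)]+\frac\alpha2\|z\|^2. \tag{3.2}$$

Suppose $|g|$ and the variations of $g$ in $y_2,y_3,y_4$ are bounded by $K$. Applying (3.1) in the direction with the largest index gives the summable bound

$$\sup_{y_1}|\Delta_{\mathbf i}g|\le CK2^{-|\mathbf i|/3}. \tag{3.3}$$

By Lemma 2.1, it follows that $|E_kF|\le C(1+\|z\|)$ with $C$ absolute. Moreover, $F$ is sequentially weakly continuous in $z$, because $z\mapsto V$ is compact into $C[0,1]$. Hence $\widehat J$ and $\widehat J_k$ have global minimizers, and these lie in a ball of radius $B_0$ independent of $\varepsilon$ and $k$.

## 4. The Vanishing Viscosity Limit.

By (2.2), $u'<0$ at any zero of $u$ where $W>0$. Therefore,

$$W>0\text{ on }[x',x'']\ \text{ and }\ u(x')\le0\quad\Longrightarrow\quad u<0\text{ on }(x',x'']. \tag{4.1}$$

**LEMMA 4.1.** *Consider a sequence with $\varepsilon\to0$, $z$ bounded, $V\to V_\infty$ uniformly, and $d_i\to\bar d_i$. Set*

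$$\Lambda_\infty=\min\{V_\infty(0)-\bar d_0^2,\ \min V_\infty\},$$

*and suppose $V_\infty(1)-\bar d_1^2>\Lambda_\infty$. Then $\Lambda\to\Lambda_\infty$ and $|u|\to\sqrt{V_\infty-\Lambda_\infty}$ in $L^2$. Moreover:*

1. *If $V_\infty(0)-\bar d_0^2<\min V_\infty$, then eventually $u>0$ on each compact subset of $(0,1)$.*
2. *If $V_\infty(0)-\bar d_0^2>\min V_\infty$, let $x'\le x''$ be the first and last minimizers of $V_\infty$. Eventually $u<0$ on each compact subset of $(0,x')$, and $u>0$ on each compact subset of $(x'',1)$.*

*Proof.* Testing $\mathfrak a$ with $e^{-d_0x/h}$ and with interior bump functions gives $\limsup\Lambda\le\Lambda_\infty$.

If $W(0)\ge d_0^2+c$, then (2.2) forces $u$ to become negative within distance $O(\varepsilon)$ of $0$. Likewise, if $W(1)\ge d_1^2+c$, then $u$ is positive somewhere within distance $O(\varepsilon)$ of $1$.

If $\Lambda\le\Lambda_\infty-c$ along a subsequence, both statements apply and $W>0$ everywhere. This contradicts (4.1), so $\Lambda\to\Lambda_\infty$. The same two statements and (4.1) give the asserted signs, and (2.3) gives the limit of $|u|$. ∎

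Consider the set

$$\mathcal S=\Big\{z:\int_0^xz\ge-\tfrac25\text{ for all }x\in[0,1]\Big\},$$

which contains the ball $\|z\|\le2/5$. For $z\in\mathcal S$ and $V(0)=0$, we have $d_0^2+V\ge0.178$. Lemma 4.1(1) and compactness imply

$$F(z;y)\to F_0(z;y)=\tfrac12\Big\|\sqrt{d_0^2+V}-1\Big\|^2, \tag{4.2}$$

uniformly for $y\in\Gamma$ and $z$ in bounded subsets of $\mathcal S$.

**LEMMA 4.2.** *For sufficiently small $\varepsilon$, we have $\widehat J(0)<10^{-5}$. Furthermore, for all $k$ and all $\|z\|\le B_0$,*

$$z\in\mathcal S\ \Longrightarrow\ \widehat J_k(z)\ge-\tfrac1{50},\qquad\qquad z\notin\mathcal S\ \Longrightarrow\ \widehat J(z)\ge10^{-3}.$$

*Proof.* At $z=0$, the function $\sqrt{d_0^2+V}-1$ is within $10^{-4}$ of $y_3/1000+y_2x/100$. Hence $EF_0<7\cdot10^{-6}$ and $\max_yF_0<7\cdot10^{-5}$.

Let $z\in\mathcal S$. By (3.3), (4.2), and dominated convergence, $E_k(F-F_0)\to0$ uniformly in $k$ and $z$. Since $F_0$ depends only on $(y_2,y_3)$,

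$$E_kF_0=\sum_{i=1}^k(U_{k+1-i}\otimes\Delta_i)F_0$$

in these two variables. The first term is nonnegative. Also,

$$|\partial_{y_3}F_0|=10^{-3}d_0\Big|\int_0^1\big(1-(d_0^2+V)^{-1/2}\big)dx\Big|\le K:=0.0014.$$

By Jackson's theorem [3], a $K$-Lipschitz function on $[-1,1]$ is within $\pi K/(2p+2)$ of a polynomial of degree $p$. The error of $U_i$ on such a function is therefore at most $\pi K2^{1-i}$. The terms with $i\ge2$ have total modulus at most $4\pi K<0.018$.

Now let $z\notin\mathcal S$, fix $y$, and put $A=\|\sqrt{W_+}-1\|$. By (2.3), $F\ge A^2/2-o(1)$, which suffices if $A\ge1/20$. Suppose $A<1/20$. The range of $W$ has length at least $0.78$. Among intervals of that length, the integral of $|\sqrt{\xi_+}-1|$ is smallest on $[0.805^2,1.195^2]$, where it exceeds $0.076$. Since $|z|\ge|W'|/2-1/100$,

$$\frac{A^2}2+\frac\alpha2\|z\|^2\ge\sqrt\alpha\int_0^1\big|\sqrt{W_+}-1\big|\,|z|\,dx\ge\sqrt\alpha\Big(0.038-\frac A{100}\Big)>1.1\cdot10^{-3}.$$

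Averaging over $y$ completes the proof. ∎

**PROPOSITION 4.3.** *Let $\varepsilon\to0$. Replace $E$ by a sequence of rules with nonnegative weights summing to one that converges to $E$ on continuous functions, however slowly. The resulting global minimizers $z$ satisfy $\widehat J(z)-\min\widehat J\to0$.*

*Proof.* Eventually $\max_yF(0;y)<8\cdot10^{-5}$, so the exact and discrete minimizers satisfy $\|z\|\le2/5$. On this ball, (4.2) holds and the functions $F_0(z;\cdot)$ are uniformly Lipschitz. Thus the quadrature error tends to zero uniformly there. ∎

## 5. Construction of a Spurious Control.

By Lemma 4.2, it remains to find one control with $\widehat J_k<-1/20$. We first show that a perturbation of a potential can evaluate a polynomial in the viscosity and the eigenvalue. We then choose the potential and the polynomial so that the sign of this evaluation alternates along the quadrature nodes. That sign will determine the position of the shock.

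For a polynomial or power series $R$, let $|R|$ be the sum of the moduli of its coefficients. A polynomial has *size* at most $m$ if its degree and $\log|R|$ are at most $m$. A quantity $X\ge1$ is *subexponential* if $\varepsilon\log X\to0$.

### 5.1. Evaluating Polynomials by Perturbation.

**LEMMA 5.1.** *There is an absolute $C_0\ge1$ such that, for each integer $m\ge2$, some 2-Lipschitz function $S:[0,1]\to[0,1]$ has the following property. Let $\varphi(\cdot\,;a,b)$ solve*

$$\varphi''=(b+aS)\varphi,\qquad\varphi(0)=1,\qquad\varphi'(0)=0.$$

*For every real polynomial $R(a,b)$ of degree at most $m$ with $R(0,0)=0$, there is a Lipschitz function $v$ vanishing at $0$ and $1$ such that $\|v'\|_\infty\le m^{C_0m}|R|$ and*

$$\Big|\int_0^1v\varphi^2\,dx-R(a,b)\Big|\le\big(m^{C_0}(|a|+|b|)\big)^m|R|\qquad\text{for }|a|+|b|\le1.$$

*Proof.* Let $S_l=\sin^2(\pi l/(2m))$, $0\le l\le m$. Let $S$ equal $S_l$ on an interval $I_l$ of length $1/(2m+2)$ and have slope $2$ between these intervals. Put $\sigma_l=b+S_la$. On $I_l$,

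$$(\varphi^2)''=2\sigma_l\varphi^2+2\varphi'^2,\qquad(\varphi^2)'''=4\sigma_l(\varphi^2)'.$$

Let $\chi_l$ be $(1-x^2)_+^{2m+2}$, rescaled to $I_l$ and normalized to have integral one. For $1\le e\le m$, set $v_{e,l}=2\cdot4^{-e}\chi_l^{(2e)}$. Then $\|v_{e,l}'\|_\infty\le m^{Cm}$, and integration by parts gives

$$\int v_{e,l}\varphi^2=\sigma_l^{e-1}\int\chi_l(\sigma_l\varphi^2+\varphi'^2)=\sigma_l^e+\sigma_l^{e-1}\sum_{r\ge2}p_{l,r}(a,b). \tag{5.1}$$

Here $p_{l,r}$ is homogeneous of degree $r$. The Picard series of $\varphi$ and $\varphi'$ in $(a,b)$ have uniformly bounded coefficient sums, so $\sum_r|p_{l,r}|\le C$.

The powers $\sigma_l^e$ span the homogeneous polynomials of degree $e\le m$. On this space define

$$\|p\|_*=\min\Big\{\sum_l|c_l|:\ p=\sum_lc_l\sigma_l^e\Big\}.$$

The Lagrange polynomials $\pi_i$ of the Chebyshev points $S_i$ are bounded by $2$ on $[0,1]$, by their discrete cosine expansion. Markov's inequality gives $|\pi_i'|\le4m^2$. For $e<m$, differentiating the interpolation formula for $\xi\mapsto(b+\xi a)^{e+1}$ yields

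$$a\sigma_l^e=\frac1{e+1}\sum_i\pi_i'(S_l)\sigma_i^{e+1},\qquad b\sigma_l^e=\sigma_l^{e+1}-S_la\sigma_l^e.$$

Multiplication by $a$ or $b$ therefore increases $\|\cdot\|_*$ by a factor of at most $\kappa=9m^3$.

Choose $v=\sum c_{e,l}v_{e,l}$ one degree at a time, so that the Taylor series of $\int v\varphi^2$ agrees with $R$ through degree $m$. By (5.1), the sums $A_e=\sum_l|c_{e,l}|$ can be made to satisfy

$$A_e\le\kappa^e|R|+C\sum_{i<e}\kappa^{e-i+1}A_i .$$

Induction gives $A_e\le\kappa^e(1+C\kappa)^e|R|$, which proves the bound on $v'$. The Taylor terms of degree above $m$ contribute at most $C\|v\|_\infty(|a|+|b|)^{m+1}$. ∎

### 5.2. A Cluster of Wells.

Fix $\gamma\in(0,1/2)$ and let $\varepsilon\to0$, with arbitrary levels $k$ satisfying $16\le2^k\le\varepsilon^{-5/3+\gamma}$. Let $n$ be the smallest power of two with $n\ge\varepsilon^{-2/3+\gamma/2}$. Define

$$m=\lceil\varepsilon^{-1+\gamma/3}\rceil,\quad w=\varepsilon^{2/3-\gamma/4},\quad\rho=6nw,\quad\ell=\varepsilon^{C_0+2},\quad\delta=\varepsilon/\sqrt w.$$

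Thus $\rho\to0$ and $\delta/w=\varepsilon^{3\gamma/8}$. For $0\le j\le n/2$, put $\tau_j=10^{\cos(2\pi j/n)}$ and $c_j=3(j+1)w$. For $t\in[0.1,10]$, let $s(t)=\tau_j-t$, where $\tau_j$ is nearest to $t$.

Define an even potential $M$ on $\mathbb R$ by

$$M(x)=\begin{cases}w+\ell S(x/\ell),&0\le x\le\ell,\\ \delta\tau_j^2+(11-\tau_j)^2(x-c_j)^2/w,&|x-c_j|\le w,\\ 100x,&x\ge\rho,\end{cases}$$

with linear interpolation in the gaps. Its Lipschitz constant is bounded independently of $\varepsilon$, and $M\ge w$ outside the parabolic wells. Let $\lambda$ be the lowest eigenvalue of $-h^2\partial_x^2+M$ on $\mathbb R$. Let $g>0$ be its normalized eigenfunction, which is even.

**LEMMA 5.2.** *Uniformly for $t\in[0.1,10]$,*

$$\lambda/\delta=22t-t^2+s(t)^2+O(\varepsilon^{11}). \tag{5.2}$$

*Moreover, $g(0)\ge e^{-\rho/h}$, and the gap above $\lambda$ is at least $he^{-2\rho/h}$.*

*Proof.* The harmonic oscillator defined by the $j$th parabola has ground energy

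$$\delta\tau_j^2+h(11-\tau_j)/\sqrt w=\delta\big(22t-t^2+(t-\tau_j)^2\big).$$

After rescaling to $-\partial_\xi^2+\xi^2$, the well becomes $[-A,A]$ with $A^2\ge c\varepsilon^{-3\gamma/8}$. Truncated Gaussians give the upper bound in (5.2). They also show that the second eigenvalue is below $w$.

For the lower bound, impose Neumann conditions at the ends of all wells. Let $(\mu,\psi)$ be the Neumann ground pair on $[-A,A]$. The even function $\psi$ decreases on $[0,A]$, since $\psi'$ vanishes at both ends and $\psi''=(\xi^2-\mu)\psi$ changes sign once. Green's identity gives

$$(1-\mu)\int_{-A}^A\psi e^{-\xi^2/2}\,d\xi=2Ae^{-A^2/2}\psi(A).$$

Hence $1-\mu\le CAe^{-A^2/2}$, which proves (5.2).

Each of the first two normalized eigenfunctions has at least half its mass in $[-\rho,\rho]$, because $M\ge2w$ outside. Each therefore has modulus at least $1$ somewhere in that interval. There, the potential differs from the eigenvalue by at most $1$. Gronwall's inequality gives $g(0)\ge e^{-\rho/h}$ and $h|g_*'(0)|\ge e^{-\rho/h}$, where $g_*$ is the odd second eigenfunction. The gap estimate, which is of the type in [7], follows from

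$$(\lambda_*-\lambda)\int_0^\infty gg_*\,dx=h^2g(0)g_*'(0),$$

where $\lambda_*$ is the second eigenvalue. ∎

### 5.3. Alternation at the Collocation Points.

Let $q=2^{k-2}$. The Chebyshev polynomial $T_q$ alternates between $1$ and $-1$ on the nodes of $U_{k-1}$. Fix $\eta\in(0,1/2)$. Set $\mathcal E=\emptyset$ if $q\le\varepsilon^{-3/4}$, and otherwise set

$$\mathcal E=\{\cos\theta:\ \min(|\sin\theta|,|\sin n\theta|)<\eta\}.$$

A node of $U_{k-1}$ outside $\mathcal E$ is called *regular*. The next lemma reproduces the sign of $T_q$ with a polynomial of size $o(1/\varepsilon)$, even when $q\gg1/\varepsilon$. It uses $s(t)^2$ as a second variable.

**LEMMA 5.3.** *There is a real polynomial $P$ of size $O(\varepsilon^{-1+\gamma/2}L)$ such that*

$$T_q(y_1)P(\hat t,\hat f)\ge\tfrac12$$

*whenever $y_1$ is regular, $t=10^{y_1}$, and $|\hat t-t|+|\hat f-s(t)^2|\le\varepsilon^{10}$.*

*Proof.* Suppose first that $q\le\varepsilon^{-3/4}$. Take $P=\prod_l10(\hat t-10^{r_l})$, where $r_l$ are the zeros of $T_q$. This polynomial has size $O(q)$. Nodes and zeros are at least $cq^{-2}$ apart. Thus each factor has the sign of $y_1-r_l$ and modulus at least $2|y_1-r_l|$. The claim follows from $T_q(y_1)=2^{q-1}\prod_l(y_1-r_l)=\pm1$.

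Now let $q>\varepsilon^{-3/4}$. Then $n$ divides $q$, and $L\ll q/n\le\varepsilon^{-1+\gamma/2}$. The function $\theta(t)=\arccos\log_{10}t$ is analytic near $I=\{t:\sin\theta(t)\ge\eta/2\}$. Choose a polynomial $\vartheta$ of size $O(L)$ within $\varepsilon^4$ of $\theta$ on $I$. By Jackson's theorem, choose a polynomial $p$ of size $O(n)$ within $\eta/2$ of $\sin n\theta(t)$ on $I$. In both choices we use that a polynomial bounded on a fixed interval has coefficient sum at most exponential in its degree.

Substitute $q(\vartheta(t)-\vartheta(t+\xi))$ into the Taylor polynomial of the cosine of degree $\lceil Cq/n\rceil$, with $C$ large. The resulting polynomial $G$ has size $O(Lq/n)$. For $t,t+\xi\in I$ and $|\xi|\le2\max|s|=O(1/n)$, it satisfies

$$G(t,\xi)=\cos\big(q\theta(t)-q\theta(t+\xi)\big)+O(\varepsilon^2).$$

Define $P$ by

$$P(t,\xi^2)=\frac12\Big(1+\frac{p(t)}\xi\Big)G(t,\xi)+\frac12\Big(1-\frac{p(t)}\xi\Big)G(t,-\xi).$$

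The right side is a polynomial that is even in $\xi$, and it has the required size.

At a regular node, $\theta$ is at least $\eta/n$ from every multiple of $\pi/n$. On $I$, the midpoint in $t$ of two adjacent $\tau_j$ lies within $O(n^{-2})$ of their midpoint in $\theta$. Hence $c/n\le|s(t)|\le C/n$, and $s(t)$ has the sign of $\sin n\theta$. Consequently,

$$\hat s=\operatorname{sign}(s(t))\sqrt{\hat f}=s(t)+O(\varepsilon^9),\qquad r=p(\hat t)/\hat s\in[1,Cn].$$

Since $q\theta(\tau_j)\in2\pi\mathbb Z$, we have $G(\hat t,\hat s)=T_q(y_1)+O(\varepsilon^2)$. Also $|G(\hat t,-\hat s)|\le1+O(\varepsilon^2)$. Therefore,

$$T_q(y_1)P(\hat t,\hat f)\ge\frac{1+r}2-\frac{r-1}2-O(n\varepsilon^2)\ge\frac12 .\qquad∎$$

**LEMMA 5.4.** *There are a subexponential $X$ and an even Lipschitz function $v$, supported in $[-\ell,\ell]$ with $\|v'\|_\infty\le\varepsilon$, such that the lowest eigenvalue $\tilde\lambda$ of $-h^2\partial_x^2+M+v$ satisfies*

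$$T_q(y_1)(\tilde\lambda-\lambda)\ge1/X\qquad\text{at every regular node.}$$

*Proof.* On $[0,\ell]$, we have $g(x)=g(0)\varphi(x/\ell;a,b)$, where

$$a=\ell^3/h^2,\qquad b=\ell^2(w-\lambda)/h^2,\qquad|a|+|b|\le\varepsilon^{C_0+1}.$$

Note that $4\varepsilon^2a/\ell^3=t^{-2}$. Approximating $\xi^{-1/2}$ on $[10^{-2},10^2]$ gives a polynomial $\hat t(a)$ of size $O(L^2)$ with $|\hat t-t|\le\varepsilon^{12}$. By (5.2), the polynomial

$$\hat f(a,b)=\big(w-4\varepsilon^2\hat t^2b/\ell^2\big)/\delta-22\hat t+\hat t^2$$

takes the value $s(t)^2+O(\varepsilon^{11})$. Set $R(a,b)=(4\varepsilon^2a/\ell^3)P(\hat t,\hat f)$. Its size is $O(\varepsilon^{-1+\gamma/2}L^3)\le m$, and $T_qR\ge1/200$ at regular nodes.

Lemma 5.1 supplies $v_0$ with $|\int v_0\varphi^2-R|\le(e\varepsilon)^m$. Let $v_1(x)=v_0(|x|/\ell)$, extended by zero. At regular nodes, $T_q\int v_1g^2\ge\ell g(0)^2/200$. By Lemmas 5.1 and 5.2, there is a subexponential $Y\ge1/\varepsilon$ such that

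$$\|v_1'\|_\infty\le Y,\qquad T_q\int v_1g^2\ge1/Y,\qquad\lambda_*-\lambda\ge1/Y.$$

Take $v=Y^{-5}v_1$. Perturbation theory for a simple eigenvalue gives

$$\Big|\tilde\lambda-\lambda-\int vg^2\Big|\le\frac{C\|v\|_\infty^2}{\lambda_*-\lambda}\le CY^{-7}.$$

Since $T_q\int vg^2\ge Y^{-6}$, the claim holds with $X=Y^7$. ∎

### 5.4. The Control and Its Discrete Cost.

Let $x_1=0.011$ and $x_2=0.999$, and define

$$V_0(x)=\begin{cases}100|x-x_1|,&0\le x\le0.021,\\1,&0.021\le x\le0.989,\\100|x-x_2|,&0.989\le x\le1.\end{cases}$$

Obtain $V_\varepsilon$ from $V_0$ by inserting $(M+v)(x-x_1)$ on $|x-x_1|\le\rho$ and $M(x-x_2)$ on $|x-x_2|\le\rho$. Our control is

$$z_\varepsilon=\tfrac12V_\varepsilon'+\tfrac1{100}.$$

The inserted pieces have bounded slopes and vanishing length, so $\|z_\varepsilon\|^2\to\|V_0'/2+1/100\|^2<80$. The corresponding potential is $V=V_\varepsilon+\beta(x-x_1)$, where $\beta=(y_2+1)/50$. Put

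$$u_i=\operatorname{sign}(x-x_i)\sqrt{V_0+\beta(x-x_1)},\qquad i=1,2.$$

**LEMMA 5.5.** *Fix $(y_2,y_3,y_4)$. If $y_2>-1$, then $u(z_\varepsilon;y)\to u_1$ in $L^2$, uniformly in $y_1$. If $y_2=-1$, the state tends to $u_1$ uniformly over regular nodes with $T_q=-1$, and to $u_2$ uniformly over regular nodes with $T_q=1$.*

*Proof.* Lemma 4.1(2) applies with $\Lambda_\infty=0$. If $y_2>-1$, then $x_1$ is the only minimizer of the limiting potential, and we are done. If $y_2=-1$, only the sign of $u$ between $x_1$ and $x_2$ remains to be found.

Let $(\lambda_1,g_1)$ and $(\lambda_2,g_2)$ be the ground pairs of $M+v$ and $M$, translated to $x_1$ and $x_2$. Fix $r\in(0,10^{-3})$. At distance at least $r/4$ from $x_i$, the translated potential exceeds $\lambda_i$ by a positive constant. By the comparison principle, $g_i$ and $g_i'$ are $O(e^{-c/\varepsilon})$ on $|x-x_i|\ge r/2$, both pointwise and in $L^2$. Using truncations of $g_i$ as test functions gives

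$$\Lambda\le\min\{\lambda_1,\lambda_2\}+O(e^{-c/\varepsilon}). \tag{5.3}$$

Suppose that

$$u(x_i-r)\le0\le u(x_i+r). \tag{5.4}$$

Green's identity and $|h\phi'|\le C\phi$ give

$$|\lambda_i-\Lambda|\int_{x_i-r}^{x_i+r}\phi g_i\,dx\le Ce^{-c/\varepsilon}\big(\phi(x_i-r)+\phi(x_i+r)\big).$$

The function $\phi$ is convex where $\rho\le|x-x_i|\le r$. Hence (5.4) implies

$$\phi(x_i\pm r)\le\phi(x_i\pm\rho)\le e^{C\rho/h}\min_{|x-x_i|\le\rho}\phi .$$

The proof of Lemma 5.2 gives $g_i(x_i)\ge e^{-\rho/h}$. Comparison with $\cos((x-x_i)/h)$ then gives $g_i\ge e^{-\rho/h}/2$ on $|x-x_i|\le h$. Since $\rho\to0$, we conclude that $|\lambda_i-\Lambda|=O(e^{-c/\varepsilon})$, with a smaller $c$.

By (5.3) and Lemma 5.4, condition (5.4) therefore fails for the index with the larger $\lambda_i$. Lemma 4.1 gives $u(x_1-r)<0<u(x_2+r)$.

If $T_q=1$, then $\lambda_1>\lambda_2$, so $u(x_1+r)<0$. By (4.1), $u<0$ on $[x_1+r,x_2-r]$. If $T_q=-1$, then $u(x_2-r)>0$, and (4.1) forces $u>0$ on that interval. Since $r$ is arbitrary, the lemma follows. ∎

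**THEOREM 5.6.** *For every $\gamma>0$ there is $\varepsilon_\gamma>0$ with the following property. If $\varepsilon<\varepsilon_\gamma$ and $16\le2^k\le\varepsilon^{-5/3+\gamma}$, then all global minimizers $z_k$ of $\widehat J_k$ and $z_*$ of $\widehat J$ satisfy*

$$\widehat J_k(z_k)<-\tfrac1{20},\qquad\widehat J(z_k)\ge10^{-3}>100\,\widehat J(0),\qquad\|z_k-z_*\|\ge\tfrac14.$$

*Proof.* We may assume $\gamma<1/2$ and argue along the arbitrary sequence fixed in Section 5.2. Let $F_1(y_2)=\frac12\|u_1-1\|^2$. Splitting the integral into $[0,x_1]$, the other sloped pieces, and the flat piece gives

$$F_1\le\tfrac12\big(0.011(1+\sqrt{1.1})^2+0.021+0.0004\big)<0.034.$$

At $y_2=-1$, replacing $u_1$ by $u_2$ raises the cost by $\Theta=2\int_{x_1}^{x_2}\sqrt{V_0}\ge1.936$. Define

$$F_*(y)=F_1(y_2)+\Theta\,\mathbf 1_{\{y_2=-1\}}\frac{1+T_q(y_1)}2.$$

Consider a fixed index $\mathbf i$ in (3.2). Its term samples $y_2=-1$ only if $i_2\ge2$, and then its $y_1$-nodes are nodes of $U_{k-1}$. By Lemma 5.5, $\Delta_{\mathbf i}(F(z_\varepsilon;\cdot)-F_*)\to0$ uniformly on the nodes of $U_{k+3-|\mathbf i|}$ outside $\mathcal E$.

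When $\mathcal E$ is nonempty, it consists of $O(n)$ intervals of total $\theta$-length $O(\eta)$, and $n/q\to0$. Its mass under $U_{k+3-|\mathbf i|}$ is thus $O(\eta)+o(1)$. By (3.3) and dominated convergence,

$$\limsup\big|E_k\big(F(z_\varepsilon;\cdot)-F_*\big)\big|\le C_1\eta$$

with $C_1$ absolute.

Since $F_*$ does not depend on $y_3,y_4$,

$$E_kF_*=U_kF_1+\Theta\sum_{i=2}^k(\omega_i-\omega_{i-1})\,U_{k+1-i}\Big[\frac{1+T_q}2\Big].$$

Exactness gives $U_{k-1}T_q=-1/(q^2-1)<0$. Because $k\ge4$, we have $T_q=1$ at all nodes of $U_1,\dots,U_{k-2}$. The sum is therefore at most

$$\frac{\omega_2}2+\omega_k-\omega_2\le\frac1{12}+\frac1{126}-\frac16<-0.075.$$

The control penalty is at most $0.04$, so

$$\limsup\widehat J_k(z_\varepsilon)\le0.034-1.936\cdot0.075+0.04+C_1\eta<-0.07+C_1\eta.$$

Choosing $\eta$ small proves the first assertion. Lemma 4.2 then gives $z_k\notin\mathcal S$ and the second assertion. Finally, $\|z_k\|>2/5$, whereas $\|z_*\|^2\le2\widehat J(0)/\alpha<0.02$. ∎

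## 6. Error Estimation.

We now show that no bounded control oscillates substantially faster in the viscosity. Fix $\|z\|\le B$ and $(y_2,y_3,y_4)$, and normalize $V(0)=0$. We reduce the eigenvalue problem to a determinant of order $O(\varepsilon^{-2/3})$ and then count level crossings by complex analysis.

Let $\lambda^*$ be the lowest Dirichlet eigenvalue of $-(21\varepsilon)^2\partial_x^2+V$ on $(0,1)$. The first lemma uses an adaptive partition in the manner of Birman and Solomyak [1].

**LEMMA 6.1.** *There is a partition of $[0,1]$ with $N\le C\varepsilon^{-2/3}$ points and spacing at least $c\varepsilon$ such that*

$$\int_0^1\Big(\frac{\varepsilon^2}{100}|\psi'|^2+(V-\lambda^*)|\psi|^2\Big)dx\ge0$$

*for every $\psi\in H^1(0,1)$ vanishing at all partition points.*

*Proof.* Call a dyadic interval $I$ *bad* if $|I|^2\operatorname{osc}_IV>\varepsilon^2$. A bad interval satisfies $|I|\ge c\varepsilon$ and $|I|^5\int_IV'^2>\varepsilon^4$. Thus at most $\min\{l^{-1},Cl^5\varepsilon^{-4}\}$ bad intervals have length $l$. Summing over dyadic $l$ gives $O(\varepsilon^{-2/3})$ bad intervals.

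Starting from $[0,1]$, bisect bad intervals until none remains. On each resulting interval, a sine test function gives $\lambda^*\le\max_IV+(21\pi\varepsilon/|I|)^2$. Hence $V-\lambda^*\ge-C\varepsilon^2/|I|^2$ on $I$. Divide each $I$ into a sufficiently large fixed number of equal parts and apply Poincaré's inequality. ∎

The next lemma is an instance of the Chern–Levine–Nirenberg argument. It uses the Poincaré–Lelong formula: for holomorphic $\Psi\not\equiv0$, the suitably normalized current $dd^c\log|\Psi|$ is integration over the zero set, counted with multiplicity [4, Ch. III].

**LEMMA 6.2.** *Let $\mathcal B_r\subset\mathcal B_{6r}$ be concentric balls in $\mathbb C^2$, with $r$ fixed, and let $A,K\ge1$. Suppose $\Psi,\Phi$ are holomorphic on $\mathcal B_{6r}$, with $|\Psi|\le e^A$ and $|\Phi|\le e^K$. Suppose also that $|\Psi(p)|\ge e^{-A}$ for some $p\in\mathcal B_r$. Then*

$$\int_{-K}^K\#\{\xi\in\mathcal B_r:\ \Psi(\xi)=0,\ \Phi(\xi)=e^\sigma\}\,d\sigma\le CAK^2.$$

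*Proof.* Let $Z=\{\Psi=0\}$. Jensen's formula on the ball of radius $4r$ about $p$ bounds the mass of the Laplacian of $\log|\Psi|$ in $\mathcal B_{2r}$ by $CA$. By Poincaré–Lelong, $Z\cap\mathcal B_{2r}$ has area at most $CA$.

Take a smooth cutoff $\chi\ge0$, supported in $\mathcal B_{2r}$ and equal to $1$ on $\mathcal B_r$. Exclude the finitely many $\sigma$ for which $\Phi\equiv e^\sigma$ on a component of $Z$ meeting its support. Poincaré–Lelong on the normalization of $Z$ bounds the number of solutions by

$$\int_Z\log|\Phi-e^\sigma|\,dd^c\chi .$$

For $|\zeta|\le e^K$, we have $\int_{-K}^K\big|\log|\zeta-e^\sigma|\big|\,d\sigma\le CK^2$. Indeed, $|\zeta-e^\sigma|\ge e^\sigma\big||\zeta|e^{-\sigma}-1\big|$, and the negative part of $\log|e^x-1|$ is integrable on $\mathbb R$. Fubini's theorem completes the proof. ∎

**PROPOSITION 6.3.** *For $\|z\|\le B$, we have $\operatorname{Var}_{y_1}F(z;y)\le C\varepsilon^{-5/3}L^2$.*

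*Proof.* Since $h\le20\varepsilon$, comparison with the Dirichlet problem gives $\varepsilon^2\le\lambda^*-\Lambda\le C$. Introduce complex coordinates $(y_1,\zeta)$, with spectral parameter $\lambda=\lambda^*-e^\zeta$. The real curve $\lambda=\Lambda(y_1)$ lies in $[-1,1]\times[-2L,C]$.

Cover this curve by $O(L)$ balls $\mathcal B_r$ centered on it. Choose the absolute constant $r$ so small that $\operatorname{Re}h^2\ge\varepsilon^2/50$ and $\operatorname{Re}\lambda\le\lambda^*$ on each $\mathcal B_{6r}$.

Consider $\mathfrak b(\psi,\chi)=\mathfrak a(\psi,\chi)-\lambda\int\psi\chi$. Split $H^1(0,1)$ into the span of the $N$ hat functions of the partition in Lemma 6.1 and the functions vanishing at all partition points. On the latter space,

$$\operatorname{Re}\mathfrak b(\psi,\bar\psi)\ge\varepsilon^2\|\psi'\|^2/100.$$

Eliminating that space by the Lax–Milgram lemma gives a holomorphic $N\times N$ Schur complement. The hat functions have squared $H^1$ norms $O(1/\varepsilon)$, so its entries are $O(\varepsilon^{-3})$. Its determinant $\Psi$ vanishes on the real curve and satisfies $|\Psi|\le e^{CNL}$.

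Let $p$ be the center of a ball, shifted by $r/2$ in $\zeta$. At $p$ the parameters are real and $\lambda\le\Lambda-c\varepsilon^2$. Hence

$$\mathfrak b(\psi,\psi)\ge c\varepsilon^2\|\psi\|^2,\qquad\mathfrak b(\psi,\psi)\ge c\varepsilon^2\|\psi'\|^2-C\|\psi\|^2,$$

where the second bound uses the trace inequality. Together they give $\mathfrak b(\psi,\psi)\ge c\varepsilon^4\|\psi\|_\infty^2$. The eigenvalues of the Schur complement at $p$ are thus at least $c\varepsilon^4/N$, and $|\Psi(p)|\ge e^{-CNL}$.

Let $\Phi=\psi(1)$, where $h^2\psi''=(V-\lambda)\psi$, $\psi(0)=1$, and $h\psi'(0)=-d_0$. This function is holomorphic, and $|\Phi|\le e^{C/\varepsilon}$ by Gronwall's inequality. On the real curve, $\Phi=\phi(1)\ge e^{-C/\varepsilon}$.

The variation of a smooth function is the integral of the cardinalities of its level sets. Applying Lemma 6.2 in each ball, with $A=CNL$ and $K=C/\varepsilon$, gives

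$$\operatorname{Var}_{y_1}\log\phi(1)\le CNL^2\varepsilon^{-2}.$$

Integrating (2.2) shows that

$$F=\frac12+\frac12\Big(\int_0^1V\,dx-\Lambda+h(d_1-d_0)\Big)+h\log\phi(1).$$

Finally, differentiating the Rayleigh quotient and using $h\phi'=-u\phi$ gives

$$h\,\partial_h\Lambda=\frac{\int(u^2-W)\phi^2}{\int\phi^2}=O(1).$$

Therefore $\operatorname{Var}_{y_1}F\le C+CNL^2/\varepsilon$. ∎

**THEOREM 6.4.** *For each $B>0$ there is $C$ such that, for all $k\ge1$ and $0<\varepsilon\le10^{-2}$,*

$$\sup_{\|z\|\le B}|\widehat J_k(z)-\widehat J(z)|\le C\Big(2^{-k}\varepsilon^{-5/3}\log^2\frac1\varepsilon\Big)^{1/5}.$$

*In particular, if $2^k\varepsilon^{5/3}/\log^2(1/\varepsilon)\to\infty$, then global minimizers $z_k$ of $\widehat J_k$ satisfy $\widehat J_k(z_k)-\min\widehat J\to0$ and $\widehat J(z_k)-\min\widehat J\to0$.*

*Proof.* Put $\mu=2^{-k}\varepsilon^{-5/3}L^2$. We have

$$E_kF-EF=\sum_{\mathbf i}\big((U_{k+3-|\mathbf i|}-U_\infty)\otimes\Delta_{\mathbf i}\big)F.$$

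By (3.3), each term has modulus at most $C2^{-|\mathbf i|/3}$. By (3.1) and Proposition 6.3, it also has modulus at most $C2^{|\mathbf i|}\mu$. This second bound is trivial when $|\mathbf i|>k+2$.

The geometric mean of the two bounds, with weights $4/5$ and $1/5$, is $C2^{-|\mathbf i|/15}\mu^{1/5}$. Summing proves the estimate. Taking $B=B_0$ gives the statements about minimizers. ∎

## 7. Conclusions.

For the Burgers example of [8] with viscosity scale $\varepsilon\to0$, isotropic Clenshaw–Curtis sparse grids have a threshold of $\varepsilon^{-5/3+o(1)}$ points. From level four up to that threshold, every global minimizer is far from the optimal controls. Beyond it, global minimizers are asymptotically optimal. Proposition 4.3 shows that the negative weights are responsible.

These results concern global minimizers of the spatially continuous problem. They do not assert failure at $\varepsilon=10^{-2}$, or that MG/OPT started at zero reaches a spurious minimizer. They show that strengthening its first-order guarantee to global optimality for $\widehat J_k$ would not, below the threshold, produce a good control. The exact logarithmic factor at the threshold remains open.
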